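\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Combinatorial Pooled-Greedy Bandit:\\ The Minimax Regret of Competing with Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits in which an agent plays at most $k$ of $n$ arms for $T$ steps and sees only a joint reward whose mean is monotone and submodular. We determine the minimax regret against the greedy algorithm, in the robust sense of Tajdini, Jain and Jamieson, for all $n\ge 2k$ and all $T$, up to powers of $\log n$. Until the horizon is exponential in $k$, the rate is
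\[
\min\big\{\,T,\ \ (nk)^{1/5}\,T^{4/5},\ \ k\,n^{1/3}\,T^{2/3}\,\big\}.
\]
The last term closes an open gap of $k^{2/3}$ and shows that explore-then-commit greedy is optimal once $T\ge nk^6$. The middle term is a new regime. We attain it with pooled-greedy bandit (PGB), a polynomial-time algorithm that tests many arms with each reward. Its regret is sublinear as soon as $T\gg nk$, whereas the best previous regret bound needs $T\gg nk^3$.
\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit problem, an agent repeatedly chooses a set of base arms. Under \emph{full-bandit feedback} it sees one noisy reward for the whole set. In applications such as influence maximization and recommendation, the mean reward is monotone and submodular, and at most $k$ of the $n$ arms may be chosen. If the mean were known, the standard method would be the greedy algorithm, which is guaranteed a $1-1/e$ fraction of the optimum \citep{nwf} and usually does much better.

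Most analyses use $1-1/e$ times the optimum as the benchmark. Explore-then-commit greedy (ETCG) has $(1-1/e)$-regret $\tilde{\mathcal O}(kn^{1/3}T^{2/3})$ \citep{nie22,nie23}. The stochastic-greedy bandit (SGB) of \citet{sgb} lowers the factor $k$ to $k^{2/3}$. This benchmark is weak, however. On many instances a random set already meets it, and even in the worst case greedy exceeds it by a relative margin of order $1/k$. The experiments of \citet{sgb} measure regret against the value of greedy itself.

\citet{tjj} made the comparison with greedy precise. Their \emph{robust greedy regret} compares the agent with the least favorable approximate run of greedy, after refunding that run's errors. They proved a lower bound of order $k^{1/3}n^{1/3}T^{2/3}$ for $T\ge512nk^7$, and left the gap of $k^{2/3}$ to ETCG as an open problem. The rate of SGB lies in the middle of this gap. So we ask: \emph{what does it cost to do as well as greedy, and can exploring less than ETCG reduce that cost?}

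We answer for every horizon. Exploration can be reduced, by more than logarithmic factors, when $nk\ll T\ll nk^6$, and there the optimal exponent of $T$ is $4/5$. From $nk^6$ up to horizons exponential in $k$, the factor $k$ of ETCG is necessary.

\subsection{Contributions}

\begin{itemize}
\item We determine the minimax robust greedy regret for all $n\ge 2k$ and all $T$, including exponentially long horizons, up to powers of $\log n$ (Theorem~\ref{thm:main}).

\item We introduce PGB, whose regret is $\tilde{\mathcal O}((nk)^{1/5}T^{4/5})$ (Theorem~\ref{thm:upper}). Testing arms in pools saves samples, but the other arms of a pool can hide the gain of a good arm. PGB adds a few random pools to its own solution, so that any gain hidden by the tests is really gone.

\item We prove matching lower bounds for all algorithms (Theorem~\ref{thm:lower}). Almost every greedy step in our instances is a separate search problem, and a prize appears only after nearly all of these problems are solved. A sum of independent copies gives the $T^{4/5}$ regime.
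\end{itemize}

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
Reference & Benchmark & Upper bound & Lower bound\\
\midrule
\citet{sgb} & $1-1/e$ & $k^{2/3}n^{1/3}T^{2/3}$ & \\
\citet{nt} & $1-1/e$ & $k\,n^{1/2}T^{1/2}$ & \\
\citet{nie22} & greedy & $k^{4/3}n^{1/3}T^{2/3}$ & \\
\citet{nie23} & greedy & $k\,n^{1/3}T^{2/3}$ & \\
\citet{tjj} & greedy & $k\,n^{1/3}T^{2/3}$ & $k^{1/3}n^{1/3}T^{2/3}$\\
This paper & greedy & \multicolumn{2}{c}{$\min\{T,\ (nk)^{1/5}T^{4/5},\ k\,n^{1/3}T^{2/3}\}$}\\
\bottomrule
\end{tabular}
\caption{Regret under full-bandit feedback, without logarithmic factors, for horizons that are not exponential in $k$. The second row is for adversarial rewards and the others for stochastic rewards.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. Submodular bandits go back to \citet{sg}. \citet{tjj} observed that the analyses of ETCG in fact bound the robust greedy regret. They also showed that at exponential horizons it pays to replace the last greedy steps by exhaustive search. Their lower bound adds one hidden chain to a concave function of the cardinality, and we borrow the idea of perturbing such a function. They obtain a bound linear in $k$ only in a restricted setting, where the tolerances of the greedy steps are fixed in advance.

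For the $(1-1/e)$-regret, \citet{prvc} obtain a $\sqrt T$ rate for sum-max functions. \citet{nt} obtain it for all monotone submodular functions, by spending the margin between $1-(1-1/k)^k$ and $1-1/e$ on exploration. The greedy benchmark has no such margin.

PGB uses several known ideas: lazy upper bounds \citep{minoux}, decreasing thresholds \citep{bv}, the alternation of random additions and filtering from parallel algorithms \citep{fmz}, and the estimation of many arms from joint rewards, as for linear rewards \citep{rm}. \citet{cxc} study threshold greedy under noise, testing one marginal gain at a time. What is new in PGB is the way pooled tests yield valid upper bounds on all marginal gains.

\section{Problem Statement}

Let $\Omega$ be a set of $n$ arms, let $1\le k\le n/2$, and write $\ell=\lceil\log_2 n\rceil$. At each step $t\le T$ the agent plays a set $S_t\subseteq\Omega$ with $|S_t|\le k$. It receives a reward in $[0,1]$, drawn independently from a distribution that depends only on $S_t$ and has mean $f(S_t)$. The unknown function $f:2^\Omega\to[0,1]$ satisfies $f(\emptyset)=0$ and is monotone and submodular. That is, the gain $f(a\mid S)=f(S\cup\{a\})-f(S)$ is nonnegative and nonincreasing in $S$.

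The \emph{loss} of adding $a$ to $S$ is $\max_{a'\notin S}f(a'\mid S)-f(a\mid S)$. A \emph{chain} of length $k$ is a sequence $\emptyset=C_0\subset\dots\subset C_k$ with $|C_i|=i$. The greedy benchmark is
\begin{equation}\label{eq:G}
G(f)=\min_{\text{chains}}\big\{f(C_k)+\text{total loss of the chain}\big\}
=\min_{\text{chains}}\ \sum_{i=0}^{k-1}\max_{a\notin C_i}f(a\mid C_i).
\end{equation}
The robust greedy regret of \citet{tjj} and its minimax value are
\[
\mathcal R(T)=T\,G(f)-\sum_{t=1}^T f(S_t),\qquad
\mathcal R^\star(n,k,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E[\mathcal R(T)].
\]
If $S^\star$ is optimal and $S^{\rm grd}$ is an output of exact greedy, then
\[
(1-1/e)f(S^\star)\le G(f)\le f(S^{\rm grd})\le 1.
\]
The first inequality is due to \citet{sg}, and the second holds because greedy has zero loss. Hence our upper bounds also hold for the $(1-1/e)$-regret, and our lower bounds also hold against $f(S^{\rm grd})$. For additive $f$, the benchmark is the true optimum.

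\section{Proposed Algorithm}

PGB builds a set $S$ and then commits to it. It has an accuracy parameter $\epsilon$, and we set $r=20\ell$. It works with the shifted gains
\[
d(a\mid S)=f(a\mid S)+1/k\quad\text{for } a\notin S,\qquad d(a\mid S)=0\quad\text{for } a\in S.
\]
These are nonincreasing in $S$ and lie in $[1/k,2]$ for $a\notin S$. The shift does not change any loss.

\paragraph{Pooled tests.}
Let $Z$ be a set of arms disjoint from $S$, called a pool. The routine $\textsc{Test}(S,Z,\sigma)$ repeats the following $\lceil 8r/\sigma^2\rceil$ times: draw a uniformly random subset $R\subseteq Z$, play $S\cup R$, and observe the reward $y$. For each $a\in Z$ it returns $\hat d_a$, defined as $1/k$ plus the average of $2y\,(2\cdot\mathbf 1\{a\in R\}-1)$. The mean of $\hat d_a$ is
\[
\bar d_a=\E_R\big[d(a\mid S\cup R\setminus\{a\})\big].
\]
Submodularity and Hoeffding's inequality give
\begin{equation}\label{eq:test}
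d(a\mid S\cup Z\setminus\{a\})\le\bar d_a\le d(a\mid S),\qquad
\Pb\big(|\hat d_a-\bar d_a|>\sigma\big)\le 2e^{-r}\le 2^{-r}.
\end{equation}
The number of plays does not depend on the size of the pool.

\begin{algorithm}[t]
\caption{PGB}
\label{alg}
\begin{algorithmic}
\Require arms $\Omega$, cardinality $k$, horizon $T$, accuracy $\epsilon$
\State $S\gets\emptyset$, \ $\tau\gets2$, \ $u_a\gets2$ for all $a$
\While{$|S|\le(1-8r\epsilon)k$} \Comment{one phase}
\State Multiply $\tau$ by $1-\epsilon$ as long as $\max_{a\notin S}u_a\le(1-\epsilon)\tau$
\State $U\gets\{a\notin S: u_a>(1-\epsilon)\tau\}$
\State $b\gets\lceil\epsilon^2/\tau\rceil$, \ $J\gets\lceil\epsilon/(b\tau)\rceil$, \ $w\gets\lceil n\tau/\epsilon\rceil$, \ $q\gets1-(1-1/w)^r$
\For{$J$ repetitions} \Comment{Select}
\State Draw $z_1,\dots,z_b$ independently and uniformly from $U$
\State $Z\gets\{z_1,\dots,z_b\}\setminus S$; run $\textsc{Test}(S,Z,\epsilon\tau)$
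\State Add each $a\in Z$ with $\hat d_a\ge(1-4\epsilon)\tau$ to $S$ independently with probability $1/2$
\EndFor
\State Add $b-1$ independent uniform draws from $U$ to $S$ \Comment{Flush}
\State $V\gets U\setminus S$
\For{$r$ repetitions} \Comment{Screen}
\State Assign each arm of $V$ independently and uniformly to one of $w$ pools
\State Run $\textsc{Test}(S,Z,\epsilon\tau)$ on each nonempty pool $Z$
\EndFor
\State For $a\in V$: let $\hat d^{\max}_a$ be the largest of its $r$ estimates from Screen
\State For $a\in V$: $u_a\gets\min\{u_a,\ \max\{1/k,\ \hat d^{\max}_a+\epsilon\tau\}\}$
\State Add each arm of $V$ to $S$ independently with probability $q$ \Comment{Absorb}
\EndWhile
\State Play $S$ for the remaining time
\end{algorithmic}
\end{algorithm}

\paragraph{Phases.}
Algorithm~\ref{alg} keeps a threshold $\tau$ and an upper bound $u_a$ on the shifted gain of each arm. The candidates $U$ are the arms whose bounds are close to $\tau$. A phase has four parts.
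\begin{itemize}
\item \emph{Select} adds candidates that do well in small pools.
\item \emph{Flush} adds one small pool without testing it. If Select finds little, then most candidates have a low gain after Flush.
\item \emph{Screen} tests all candidates in larger pools and lowers their bounds.
\item \emph{Absorb} adds $r$ fresh pools, distributed like those of Screen. This is what makes the lowered bounds valid.
\end{itemize}
If an instruction would form a set of more than $k$ arms, PGB skips it and commits to its current $S$. The running time is polynomial in $n$ and $T$.

\section{Regret Analysis}

We begin with the main theorem. Define
\[
\Phi(n,k,T)=\min\left\{T,\ \ (nk)^{1/5}T^{4/5},\ \ \min_{0\le j\le k}\left(j\,n^{1/3}T^{2/3}+\sqrt{\tbinom{n-j}{k-j}\,T}\right)\right\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $k\ge1$, $n\ge2k$ and $T\ge1$,
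\[
c\,\ell^{-7}\,\Phi(n,k,T)\ \le\ \mathcal R^\star(n,k,T)\ \le\ C\,\ell^{4}\,\Phi(n,k,T).
\]
\end{theorem}

For $j\le k/2$ we have $\binom{n-j}{k-j}\ge(n/k)^{k/2}$. So the third term of $\Phi$ is $\Theta(kn^{1/3}T^{2/3})$ whenever $T\le(n/k)^{3k/2}/(n^2k^6)$, which gives the rate in the abstract.

This section proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. The bound $T$ is trivial. The third term is attained by the strategy of \citet{tjj}; Lemma~\ref{lem:long} in the Appendix gives a version with no $\log T$ factor. For $T>nk^6$ the third term is at most twice the second. It therefore remains to prove the following.

\begin{theorem}\label{thm:upper}
Let $T\le nk^6$ and $\epsilon=3(nk/T)^{1/5}$. Then PGB satisfies $\E[\mathcal R(T)]=\mathcal O\big(\ell^4(nk)^{1/5}T^{4/5}\big)$.
\end{theorem}

Note that $\epsilon k\ge3$. If $8r\epsilon>1$, the theorem follows from $\mathcal R(T)\le T$. So assume $8r\epsilon\le1$, which implies $\epsilon\le1/10$.

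\begin{lemma}\label{lem:partial}
If a set $S$ with $|S|\le k$ is built one arm at a time with total loss $\mathcal L$, then $G(f)-f(S)\le\mathcal L+1-|S|/k$.
\end{lemma}
\begin{proof}
Extend the chain to length $k$ arbitrarily. The maxima in \eqref{eq:G} are nonincreasing along it and sum to at least $G(f)$. The first $|S|$ of them sum to $f(S)+\mathcal L$. Hence $f(S)+\mathcal L\ge G(f)|S|/k$, and the claim follows from $G(f)\le1$.
\end{proof}

We analyze an \emph{ideal run}. It ignores the horizon and uses the same randomness as PGB, with three corrections:
\begin{enumerate}
\item[(i)] each estimate $\hat d_a$ is moved to the nearest point of $[\bar d_a-\epsilon\tau,\bar d_a+\epsilon\tau]$;
\item[(ii)] at the end of a phase, $u_a$ is raised to $d(a\mid S)$ if it is smaller;
\item[(iii)] sets of more than $k$ arms are allowed, with Bernoulli rewards.
\end{enumerate}
The \emph{clean event} $\mathcal E$ is that no correction is ever used. On $\mathcal E$ the two runs coincide.

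Within a phase, write $S^-$ for the set during Screen and $S^+$ for the set after Absorb. Write $u_a$ and $u_a^+$ for the bounds at the start and at the end of the phase. By induction and \eqref{eq:test}, the ideal run satisfies
\begin{align}
1/k\le d(a\mid S)\le u_a\le\tau\le2&\qquad\text{for $a\notin S$, throughout the phase,}\label{eq:inv}\\
u_a^+\le\min\{u_a,\ d(a\mid S^-)+2\epsilon\tau\}&\qquad\text{for } a\in V.\label{eq:new}
\end{align}
In particular, adding $a$ to $S$ has loss at most $\tau-d(a\mid S)$. Select and Flush together add at most $Jb+b\le\epsilon k+2(\epsilon^2k+1)\le2\epsilon k$ arms per phase.

\begin{lemma}\label{lem:select}
In the ideal run, let $\tau_i$ be the threshold of phase $i$, and let $M_i$ be the number of arms that Select adds in that phase. Then $\E\sum_i\tau_iM_i\le4$, and the expected total loss of Select is at most $20\epsilon$.
\end{lemma}
\begin{proof}
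Consider one repetition, and condition on $S$, $Z$ and the set $Z'=\{a\in Z:\hat d_a\ge(1-4\epsilon)\tau\}$. The added set is distributed as $R\cap Z'$ for a fresh uniform subset $R\subseteq Z$, so its expected size is $|Z'|/2$. By submodularity, the shifted gains of the added arms sum to at least $\sum_{a\in R\cap Z'}d(a\mid S\cup R\setminus\{a\})$. The expectation of this sum is
\[
\tfrac12\sum_{a\in Z'}\bar d_a\ \ge\ (1-5\epsilon)\,\tau\,|Z'|/2 .
\]
Select never takes $|S|$ above $k$, so all the shifted gains it collects sum to at most $2$. Therefore $(1-5\epsilon)\,\E\sum_i\tau_iM_i\le2$. The same display bounds the expected loss of Select by $5\epsilon\,\E\sum_i\tau_iM_i$.
\end{proof}

\begin{lemma}\label{lem:phases}
The number $I$ of phases in the ideal run satisfies $\E[I]=\mathcal O(\ell^2/\epsilon)$.
\end{lemma}
\begin{proof}
Let $\theta_i$ be the fraction of the candidates $a\in U$ of phase $i$ with $d(a\mid S^-)>(1-3\epsilon)\tau$. We bound the two sums in $I=\sum_i(1-\theta_i)+\sum_i\theta_i$.

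By \eqref{eq:new}, every other candidate either has joined $S$ or has $u^+_a\le(1-\epsilon)\tau$. So at most $\theta_i|U|$ arms remain candidates for the same threshold. Hence the sum of $1-\theta_i$ over the phases with a given threshold is at most $\sum_{j\le n}1/j\le1+\ln n$. By \eqref{eq:inv} there are at most $1+\ln(2k)/\epsilon$ thresholds. Thus $\sum_i(1-\theta_i)=\mathcal O(\ell^2/\epsilon)$.

Now condition on the start of phase $i$. For independent uniform $z_1,\dots,z_b\in U$, put
\[
\pi(S)=\Pb\big(d(z_1\mid S\cup\{z_2,\dots,z_b\})>(1-3\epsilon)\tau\big).
\]
This is nonincreasing in $S$. If $S'$ is the set after Select, the definition of Flush gives $\E[\theta_i]=\E[\pi(S')]$.

Consider a repetition of Select that starts from $S$, and the indices $j$ with $d(z_j\mid S\cup\{z_l:l\ne j\})>(1-3\epsilon)\tau$. There are $b\,\pi(S)$ of them in expectation. The corresponding arms are distinct and lie outside $S$, because $d$ vanishes otherwise. By \eqref{eq:test} they all have $\hat d_a\ge(1-4\epsilon)\tau$. So the repetition adds at least $b\,\pi(S)/2$ arms in expectation. Since $\pi(S)\ge\pi(S')$ and $Jb\tau\ge\epsilon$, we get $\E[\tau_iM_i]\ge\frac\epsilon2\E[\theta_i]$. Summing over phases and using Lemma~\ref{lem:select} gives $\E\sum_i\theta_i\le8/\epsilon$.
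\end{proof}

The next lemma is the key step. An arm added by Absorb can be far from greedy, but only if its upper bound or its true gain has just fallen. Each of these can fall only by a bounded amount over the whole run.

\begin{lemma}\label{lem:absorb}
The total loss $\mathcal L$ of the ideal run satisfies $\E[\mathcal L]=\mathcal O(\ell^3\epsilon)$.
\end{lemma}
\begin{proof}
Select contributes at most $20\epsilon$. Flush contributes at most $(b-1)\tau\le\epsilon^2$ per phase, which is $\mathcal O(\ell^2\epsilon)$ in total expectation.

Let $P$ be the set added by Absorb in some phase. Its loss is at most $\sum_{a\in P}\big(\tau-d(a\mid S^-\cup P\setminus\{a\})\big)$. Each summand is independent of whether $a\in P$. So, given the past, the expectation of this sum is
\[
\frac q{1-q}\ \E\sum_{a\in V\setminus P}\big(\tau-d(a\mid S^+)\big)
\ \le\ \frac{2r\epsilon}{n}\ \E\sum_{a\in V\setminus P}\frac{\tau-d(a\mid S^+)}{\tau},
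\]
where we used $q\le r/w\le r\epsilon/(n\tau)\le1/2$. Fix $a\in V\setminus P$ and write $d^\pm=d(a\mid S^\pm)$. Then
\[
\tau-d^+=(\tau-u_a)+(u_a-u_a^+)+(u_a^+-d^-)+(d^--d^+).
\]
The first term is at most $\epsilon\tau$ because $a\in U$. The third is at most $2\epsilon\tau$ by \eqref{eq:new}. Since $(x-y)/\tau\le\ln(x/y)$ for $0<y\le x\le\tau$, we obtain
\[
\frac{\tau-d^+}{\tau}\le3\epsilon+\ln\frac{u_a}{u_a^+}+\ln\frac{d^-}{d^+}.
\]
While $a\notin S$, both its bound and its shifted gain are nonincreasing from phase to phase and stay in $[1/k,2]$. So each logarithm sums to at most $\ln(2k)$ over all phases. The expected total loss of Absorb is therefore at most $2r\epsilon\,\big(3\epsilon\,\E[I]+2\ln(2k)\big)=\mathcal O(\ell^3\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:clean}
$\Pb(\bar{\mathcal E})=\mathcal O(n^{-7})$.
\end{lemma}
\begin{proof}
Condition on the start of a phase of the ideal run, and consider the three corrections.

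(i) The phase computes at most $Jb+rn$ estimates. By \eqref{eq:test}, each is corrected with probability at most $2^{-r}$.

(ii) Condition on $S^-$ and fix $a\in V$. Let $Z_j$ be the pool of $a$ in repetition $j$ of Screen. Generate the set added by Absorb as $P_1\cup\dots\cup P_r$, where each $P_j$ contains each arm of $V$ independently with probability $1/w$. The $2r$ numbers
\[
X_j=d(a\mid S^-\cup Z_j\setminus\{a\}),\qquad X_j'=d(a\mid S^-\cup P_j\setminus\{a\})
\]
are independent and identically distributed. By \eqref{eq:test}, $\hat d_a^{\max}+\epsilon\tau\ge\max_jX_j$. Also $d(a\mid S^+)\le\min_jX'_j$, and $d(a\mid S^+)$ is at most the old bound $u_a$. So the bound of $a$ needs a correction only if $X_j'>X_j$ for all $j$. This has probability at most $2^{-r}$.

(iii) The sizes of the $rw$ pools of Screen and of the set added by Absorb are binomial, with means at most $r\epsilon k$. Each exceeds $6r\epsilon k$ with probability at most $2^{-r}$, by Lemma~\ref{lem:std}(b). If none does, all sets formed in the phase have at most $(1-8r\epsilon)k+2\epsilon k+6r\epsilon k\le k$ arms.

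Since $w=\mathcal O(nk)$, a phase uses a correction with probability $\mathcal O(rn^22^{-r})$. Multiplying by $\E[I]=\mathcal O(\ell^2k)$ and using $2^{-r}\le n^{-20}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A test takes $\mathcal O(r/(\epsilon\tau)^2)$ plays. A phase runs at most $J+rw$ tests, with $J\le1+1/\epsilon$ and $w\le2n\tau/\epsilon$. As $\tau\ge1/k$, a phase takes $\mathcal O(r^2nk/\epsilon^3)$ plays. By Lemma~\ref{lem:phases}, the exploration time $T_0$ of the ideal run has expectation $\mathcal O(\ell^4nk/\epsilon^4)$.

On $\mathcal E$ the final set has between $(1-8r\epsilon)k$ and $k$ arms. So Lemma~\ref{lem:partial} gives
\[
\mathcal R(T)\le T_0+T(\mathcal L+8r\epsilon)+T\,\mathbf 1\{\bar{\mathcal E}\}.
\]
By Lemmas~\ref{lem:absorb} and~\ref{lem:clean}, and since $T\le n^7$, the expectation is $\mathcal O(\ell^4nk/\epsilon^4+\ell^3\epsilon T)$. Substituting $\epsilon$ finishes the proof.
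\end{proof}

\begin{remark}
The rate $(nk)^{1/5}T^{4/5}$ crosses the SGB rate $k^{2/3}n^{1/3}T^{2/3}$ at $T=nk^{7/2}$. Up to logarithmic factors, PGB improves on that rate below this horizon, and does so against a stronger benchmark. Well above it, and until exponential horizons, no algorithm attains the SGB rate against greedy.
\end{remark}

\begin{remark}
\citet{tjj} assume $1$-sub-Gaussian noise. Our lower bounds use Bernoulli rewards, so they hold in that model. Our upper bounds use the boundedness of the observed rewards only through Lemma~\ref{lem:std}(a) and (e), which have standard sub-Gaussian versions.
\end{remark}

\section{Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $n\ge2k$ and $T\ge1$, we have $\mathcal R^\star(n,k,T)\ge c\,\ell^{-7}\Phi(n,k,T)$ for an absolute constant $c>0$.
\end{theorem}

We first build instances whose regret splits into a sum over components. We then construct a hard component, bound its regret, and choose the parameters.

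\subsection{Splitting the Budget among Components}

Fix an integer $1\le K\le k$ and let $m=\lfloor k/K\rfloor$. Reserve a set $F$ of $k-mK<K$ filler arms. Take disjoint components $\Omega_1,\dots,\Omega_m$ of $N=\lfloor(n-|F|)/m\rfloor$ other arms each. Then
\begin{equation}\label{eq:sizes}
N\ge2K,\qquad mK\ge k/2,\qquad mN\ge n/4 .
\end{equation}
Let $\kappa=1/(16mK^2)$ and $0<\Delta\le\kappa/2$. Define $g(s)=\kappa(3Ks-s^2/2)$ for $s\le3K$, and $g(s)=g(3K)$ for $s>3K$. For a subset $A$ of a component, define its \emph{size cost}
\[
\psi(A)=g(K)+2\kappa K(|A|-K)-g(|A|).
\]
It equals $\frac\kappa2(|A|-K)^2$ for $|A|\le3K$ and increases afterwards. Hence $\psi\ge0$, and
\begin{equation}\label{eq:psi}
\psi(A)\ge\frac\kappa2\ge\Delta\ \ \text{ if }|A|\ne K,\qquad
\psi(A)\ge\frac1{128m}\ \ \text{ if }|A|\le K/2 .
\end{equation}

Call a set function $h$ on a component \emph{admissible} if $0\le h\le K$, $h(\emptyset)=0$, $|h(a\mid A)|\le1$ for all $a$ and $A$, and $h(A)=0$ for $|A|\ge2K$. Let $G_K(h)$ be the benchmark \eqref{eq:G} for $h$ with chains of length $K$. It is nonnegative. Given admissible $h_1,\dots,h_m$, we use Bernoulli rewards with mean
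\begin{equation}\label{eq:f}
f(S)=\tfrac14\mathbf 1\{S\ne\emptyset\}+3\kappa K|S\cap F|+\sum_{i=1}^m\big[g(|S\cap\Omega_i|)+\Delta h_i(S\cap\Omega_i)\big].
\end{equation}

\begin{lemma}\label{lem:split}
The function $f$ is monotone and submodular, and lies in $[1/4,3/4]$ on nonempty sets. For every $S$ with $|S|\le k$,
\[
G(f)-f(S)\ \ge\ \sum_{i=1}^m\Big[\Delta\big(G_K(h_i)-h_i(S\cap\Omega_i)\big)+\psi(S\cap\Omega_i)\Big].
\]
\end{lemma}
\begin{proof}
The function $g$ is nondecreasing and concave. For $s<3K$ its increments are $\gamma_s=\kappa(3K-s-\frac12)$. The first and second differences of $\Delta h_i$ at $A$ are at most $\Delta$ and $2\Delta$ in absolute value, and they vanish unless $|A|<2K$. In that range the corresponding differences of $g$ are at least $\kappa/2$ and equal to $-\kappa$. So $f$ is monotone and submodular. Also $f\le\frac14+8m\kappa K^2=\frac34$.

Put $f_0=\frac14+3\kappa K|F|+mg(K)$. For $|S|\le k$ we have $\sum_i(|S\cap\Omega_i|-K)\le|F\setminus S|$. By the definition of $\psi$, this gives
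\[
f(S)\le f_0+\sum_i\big[\Delta h_i(S\cap\Omega_i)-\psi(S\cap\Omega_i)\big].
\]
It remains to show $G(f)\ge f_0+\Delta\sum_iG_K(h_i)$. The first term of \eqref{eq:f} contributes $1/4$ along every chain, and we omit it from now on.

Take a chain $C_0\subset\dots\subset C_k$. Its distinct intersections with $\Omega_i$ form a chain, which we truncate or extend to $A_{i,0}\subset\dots\subset A_{i,K}$. Let $\mu_{i,s}=\max_{a\in\Omega_i\setminus A_{i,s}}h_i(a\mid A_{i,s})\in[-1,1]$.

For $t<|F|$ some filler is unused at $C_t$, so the best gain is at least $3\kappa K$. Otherwise write $t=|F|+sm+j$ with $0\le s<K$ and $0\le j<m$. We claim that the best gain at $C_t$ is at least $\gamma_s+\Delta\mu$, where $\mu$ is the $(j+1)$-th largest of $\mu_{1,s},\dots,\mu_{m,s}$. There are three cases.
\begin{itemize}
\item If a filler is unused, its gain is $3\kappa K\ge\gamma_s+\Delta$.
\item If $C_t$ has fewer than $s$ arms in some component, that component offers a gain of at least $\gamma_{s-1}-\Delta\ge\gamma_s+\Delta$.
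\item Otherwise $C_t$ has exactly $s$ arms in at least $m-j$ components, and one of these has $\mu_{i,s}\ge\mu$.
\end{itemize}
Summing over $t$ gives at least $3\kappa K|F|+mg(K)+\Delta\sum_i\sum_s\mu_{i,s}$. Finally, $\sum_s\mu_{i,s}\ge G_K(h_i)$.
\end{proof}

\subsection{A Hard Component}

Let $K_0=10^6\ell^3$, and let $H\ge1$ be an integer with $K_0H\le K$. Put
\[
L=10H\ell,\qquad p=60\ell^2/N .
\]
Then $2H\le L\le K/2$ and $320Lp\le1/4$. We define a random function $h$ on a component as follows.

\begin{itemize}
\item \emph{Mark} each set $A$ with $1\le|A|\le L$ independently with probability $p$. Let $\xi_A=1$ for marked sets and $\xi_A=0$ for all other sets.
\item A set $W$ of size $L$ is \emph{winning} if some chain that ends at $W$ contains at least $L-2H$ marked sets.
\item Independently, draw a uniformly random set $Y$ of $K$ arms. Put
\[
D(A)=\min_{W\text{ winning}}\big(|W\setminus A|+|A\setminus(W\cup Y)|\big),
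\]
with $D=\infty$ if no set is winning.
\item The \emph{prize} is $\nu(A)=\max\big\{0,\ \min\{|A|-L,\ H,\ 2H-D(A)\}\big\}$, and $h(A)=\xi_A+\nu(A)$.
\end{itemize}
Marks belong to sets rather than to arms, so a play tests only one mark in each component. The prize rewards a chain that has collected almost all of its marks, and it reveals nothing about chains that are far from doing so. The set $Y$ prevents the agent from finding the prize just by playing large sets.

\begin{lemma}\label{lem:bench}
The function $h$ is admissible, $h\le H$, and $\Pb(G_K(h)\ge H)\ge1-e^{-10}$.
\end{lemma}
\begin{proof}
Adding an arm changes $\nu$ by at most one. Marks occur only at sizes up to $L$, where $\nu=0$, and $\nu\le1$ at size $L+1$. So $|h(a\mid A)|\le1$ and $h\le H$. If $|A|\ge2K$, then $D(A)\ge K-L\ge2H$ and $h(A)=0$. Thus $h$ is admissible.

Call a set of size less than $L$ a \emph{dead end} if none of its one-arm extensions is marked. This has probability at most $e^{-pN/2}=e^{-30\ell^2}$, independently for sets of different sizes. The probability that some chain of length $L$ contains $H$ dead ends is therefore at most $(2N)^Le^{-30H\ell^2}\le e^{-10}$. Suppose that this does not happen, and take any chain $A_0\subset\dots\subset A_K$.

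If $A_L$ is not winning, then more than $2H$ of $A_1,\dots,A_L$ are unmarked. More than $H$ of these do not follow a dead end, and each such step has loss $1$. So the final value plus the total loss is at least $H$.

If $A_L$ is winning, then $D(A_{L+H})\le H$ and $h(A_{L+H})=H$. So the first $L+H$ maxima in \eqref{eq:G} sum to at least $H$. The later maxima are nonnegative, because a set $A$ with $L<|A|<K$ misses an arm of $Y$, and adding that arm does not decrease $\nu$.
\end{proof}

\subsection{The Regret of a Component}

\begin{lemma}\label{lem:info}
Suppose that $K_0H\le K\le k$ and
\begin{equation}\label{eq:cond}
\Delta\le\frac1{32mK^2},\qquad m\Delta^3T\le\frac{10^{-7}N}{\ell^2},\qquad 2^{50H\ell^2}\Delta^2T\le\binom NK .
\end{equation}
Then $\mathcal R^\star(n,k,T)\ge mH\Delta T/5$.
\end{lemma}
\begin{proof}
Fix an algorithm, and draw $h_1,\dots,h_m$ independently as above. Fix a component $i$, and write $h=h_i$, $A_t=S_t\cap\Omega_i$ and
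\[
\rho(A)=\Delta\big(H-h(A)\big)+\psi(A).
\]
We will show that $\E\sum_t\rho(A_t)\ge H\Delta T/4$. By Lemmas~\ref{lem:split} and~\ref{lem:bench}, the average regret over instances is then at least $m(\frac14-e^{-10})H\Delta T$, which proves the lemma.

Condition on the other components and on the random seed of the algorithm. Let $\Pb_1$ be the resulting law. Let $\Pb_0$ be the law when the prize $\nu$ of component $i$ is left out of the rewards, although it is still defined from $\xi$ and $Y$. Under both laws, all reward means on nonempty sets lie in $[1/4,3/4]$.

For $1\le|A|\le L$, let $\Lambda_A(t)$ be the likelihood ratio of $\xi_A=1$ against $\xi_A=0$ for the rewards of the steps $s\le t$ with $A_s=A$. It is a function of the history. We use four terms.
\begin{itemize}
\item The set $A$ is \emph{exposed} from the first time that $\Lambda_A\ge4$.
\item Step $t$ is \emph{affordable} if $\sum_{s\le t}\psi(A_s)\le H\Delta T/2$.
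\item Step $t$ is \emph{active} if it is affordable and at most $H$ marked sets were exposed before it.
\item Step $t$ is a \emph{hit} if $\nu(A_t)>0$.
\end{itemize}
The affordable steps form an initial segment of time, and so do the active steps. By \eqref{eq:psi}, at most $64mH\Delta T$ affordable steps have $|A_t|\le L$. At most $16mK^2H\Delta T$ of them have $|A_t|\ne K$.

\medskip\noindent\emph{Step 1: few marked sets are exposed.}
Fix $A$ with $1\le|A|\le L$. Let $Q_x$ be the law under $\Pb_0$, given $\xi_A=x$, of the other marks and the rewards of the affordable steps. Let $E_A$ be the event that these steps expose $A$, and let $T_A$ be the number of them with $A_t=A$.

The likelihood ratio at the time of exposure is at least $4$, so $Q_0(E_A)\le Q_1(E_A)/4$. By Lemma~\ref{lem:std}(c) and (d),
\[
\tfrac14Q_1(E_A)\le\Big(\sqrt{Q_1(E_A)}-\sqrt{Q_0(E_A)}\Big)^2\le\KL(Q_0\|Q_1)\le6\Delta^2\,\E_{Q_0}[T_A]\le12\Delta^2\,\E_0[T_A],
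\]
where the last inequality uses $p\le1/2$. Let $X$ be the number of marked sets exposed by the affordable steps. By \eqref{eq:cond},
\[
\E_0[X]=\sum_Ap\,Q_1(E_A)\le48p\Delta^2\cdot64mH\Delta T\le0.02\,H .
\]
Hence $\Pb_0(X>H)\le0.02$.

\medskip\noindent\emph{Step 2: active hits are rare.}
Work under $\Pb_0$ and condition on the history before step $t$. This determines $A=A_t$ and whether step $t$ is affordable. The set $Y$ is still uniform. The likelihood of the history factors over the marks, so the marks are still independent, and each unexposed set is marked with probability at most $4p$.

A hit requires a winning set $W$ with $|W\setminus A|\le2H$. It also requires $|A\setminus Y|\le L+2H\le2L$.

If $|A|\ge20L$, fix $20L$ of its arms. At least $18L$ of them must lie in $Y$. Since $K/N\le1/2$, this has probability at most
\[
\binom{20L}{2L}2^{-18L}\le(10e)^{2L}2^{-18L}\le2^{-L}.
\]

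If $|A|<20L$, an active hit requires a chain of length $L$ that uses at most $2H$ arms outside $A$ and contains at least $L-3H$ marked, unexposed sets. At most $2^L(20L)^LN^{2H}$ chains satisfy the first requirement. Each satisfies the second with probability at most $2^L(4p)^{L-3H}$. Since $4p\ge1/N$, the total probability is at most
\[
(320Lp)^LN^{5H}\le4^{-L}\,2^{L/2}\le2^{-L}.
\]

In both cases, step $t$ is an active hit with conditional probability at most $2^{-L}\le n^{-10}$. For $|A|=K$ there is a second bound. At most $n^{4L}\le2^{40H\ell^2}$ choices of $Y$ have $|A\setminus Y|\le2L$, so a hit has probability at most $2^{40H\ell^2}/\binom NK$. The number $M$ of active hits therefore satisfies
\begin{equation}\label{eq:hits}
\E_0[M]\le Tn^{-10}
\qquad\text{and}\qquad
\E_0[M]\le16mK^2H\Delta T\,n^{-10}+T\,2^{40H\ell^2}\Big/\binom NK .
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.}
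Consider the data consisting of $\xi$, $Y$ and the rewards of the active steps. Given $\xi$, whether a step is active is determined before its reward is drawn. The reward means under $\Pb_0$ and $\Pb_1$ differ only at hits, and there by at most $H\Delta$. By Lemma~\ref{lem:std}(d), \eqref{eq:hits} and \eqref{eq:cond}, the divergence between the two laws of these data is at most
\[
6H^2\Delta^2\,\E_0[M]\le96H^3K^2\,(m\Delta^3T)\,n^{-10}+6H^22^{-10H\ell^2}\le0.01 .
\]
Let $\mathcal G$ be the event that the active steps expose at most $H$ marked sets and that $M\le T/2$. It is determined by these data. Step 1 and \eqref{eq:hits} give $\Pb_0(\mathcal G)\ge0.97$. Pinsker's inequality then gives $\Pb_1(\mathcal G)\ge1/2$.

\medskip\noindent\emph{Step 4: regret.}
We always have $\rho\ge\psi\ge0$. On $\mathcal G$ there are two possibilities. If some step is inactive, the first such step is unaffordable, so $\sum_t\rho(A_t)\ge H\Delta T/2$. Otherwise all steps are active, and at least $T/2$ of them are not hits. For each of those, \eqref{eq:psi} gives $\rho(A_t)=\Delta(H-\xi_{A_t})+\psi(A_t)\ge H\Delta$. So again $\sum_t\rho(A_t)\ge H\Delta T/2$. Therefore $\E_1\sum_t\rho(A_t)\ge H\Delta T/4$.
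\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j_0\le k$ be the least $j\ge0$ with $\binom{n-j}{k-j}\le n^{2/3}T^{1/3}$. Then
\begin{equation}\label{eq:j0}
\Phi\le(j_0+1)\,n^{1/3}T^{2/3}.
\end{equation}

\noindent\emph{Case 1: $T\le nk^6$ and $k\ge K_0$.} Take
\[
K=\max\big\{K_0,\ \lceil(T/(nk))^{1/5}\rceil\big\}\le k,\qquad H=\lfloor K/K_0\rfloor,\qquad\Delta=\frac{10^{-3}}{\ell mK^2}.
\]
The first condition of \eqref{eq:cond} is clear. The second holds because \eqref{eq:sizes} gives $m^2K^6N\ge nkK^5/8\ge T/8$. The third holds because $\Delta^2T\le n^7\le2^{7\ell}$ and $\binom NK\ge2^K$. By Lemma~\ref{lem:info},
\[
\mathcal R^\star=\Omega\Big(\frac{T}{\ell^4K}\Big)=\Omega\big(\ell^{-7}\min\{T,\ (nk)^{1/5}T^{4/5}\}\big).
\]

\noindent\emph{Case 2: $T>nk^6$ and $j_0\ge K_0$.} Take $K=k$, so that $m=1$ and $N=n$. Take
\[
H=\lfloor j_0/K_0\rfloor,\qquad\Delta=10^{-3}\ell^{-1}(n/T)^{1/3}.
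\]
The first two conditions of \eqref{eq:cond} follow by substitution. For the third, note that $\binom{n-j}{k-j}$ at least halves when $j$ increases by one. By the minimality of $j_0$,
\[
\binom nk\ge2^{j_0-1}n^{2/3}T^{1/3}\ge2^{50H\ell^2}\Delta^2T .
\]
Lemma~\ref{lem:info} and \eqref{eq:j0} give $\mathcal R^\star=\Omega(\ell^{-4}j_0n^{1/3}T^{2/3})=\Omega(\ell^{-4}\Phi)$.

\medskip\noindent\emph{Case 3: either $k<K_0$, or $T>nk^6$ and $j_0<K_0$.} Here $j_0<K_0$, so \eqref{eq:j0} gives $n^{1/3}T^{2/3}\ge\Phi/K_0$. We also have $\sqrt{\binom nkT}\ge\Phi$. Finally, $T/k^2\ge\Phi/K_0^2$ if $k<K_0$, and $T/k^2\ge n^{1/3}T^{2/3}$ if $T>nk^6$. The hidden-chain bound of Lemma~\ref{lem:chain} therefore gives $\mathcal R^\star=\Omega(\ell^{-6}\Phi)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We determined the minimax regret against greedy for stochastic submodular bandits with full-bandit feedback, up to powers of $\log n$. Learning begins at $T\approx nk$. Pooled testing gives the optimal rate $(nk)^{1/5}T^{4/5}$ up to $T\approx nk^6$. From there, testing arms one at a time is optimal until exhaustive search becomes affordable. We did not optimize constants or logarithmic factors, so the dependence on $k$ is informative when $k$ exceeds a power of $\log n$. The exact logarithmic factors remain open, and we have not evaluated PGB empirically.

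\appendix
\section{Lemmas and Proofs}

We use the following standard facts. See \citet{mu} for (a) and (b), \citet{ts} for (c), \citet{ls} for the chain rule behind (d), and \citet{moss} for (e).

\begin{lemma}\label{lem:std}\leavevmode
\begin{enumerate}
\item[(a)] The average of $s$ independent variables in $[-2,2]$ deviates from its mean by more than $\sigma$ with probability at most $2e^{-s\sigma^2/8}$.
\item[(b)] If $X$ is binomial and $x\ge6\,\E[X]$, then $\Pb(X\ge x)\le2^{-x}$.
\item[(c)] For laws $P,Q$ and an event $E$, both $2\big(P(E)-Q(E)\big)^2$ and $\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2$ are at most $\KL(P\|Q)$.
\item[(d)] Suppose that $P$ and $Q$ give the same law to some initial data, followed by Bernoulli observations up to a bounded stopping time. Let $x_t$ and $y_t$ be the conditional means of observation $t$ under $P$ and $Q$, and suppose that they are equal or both lie in $[1/4,3/4]$. Then $\KL(P\|Q)\le6\,\E_P\sum_t(x_t-y_t)^2$.
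\item[(e)] On a stochastic bandit with $M$ actions and rewards in $[0,1]$, the algorithm MOSS has expected regret $\mathcal O(\sqrt{Ms})$ over $s$ steps.
\end{enumerate}
\end{lemma}

The next two lemmas are variants of results of \citet{tjj}. We include proofs because we need them for all $T$ and without factors of $\log T$.

\begin{lemma}\label{lem:long}
For each $0\le j\le k$, we have $\mathcal R^\star=\mathcal O\Big(jn^{1/3}T^{2/3}+\sqrt{\binom{n-j}{k-j}T}\Big)$.
\end{lemma}
\begin{proof}
Let $s=\lceil n^{1/3}T^{2/3}\rceil$. We may assume $js<T$. Starting from $S=\emptyset$, repeat the following $j$ times: run MOSS for $s$ steps on the one-arm extensions of $S$, and replace $S$ by the extension played at a uniformly random one of these steps. Each addition has expected loss $\mathcal O(\sqrt{n/s})$. Let $\mathcal L$ be the total loss.

For the remaining time, run MOSS on the $\binom{n-j}{k-j}$ supersets of $S$ of size $k$. By \eqref{eq:G}, the exact greedy completion of $S$ has value at least $G(f)-\mathcal L$. So the expected regret is at most $js+\mathcal O\Big(jT\sqrt{n/s}+\sqrt{\binom{n-j}{k-j}T}\Big)$.
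\end{proof}

\begin{lemma}\label{lem:chain}
$\mathcal R^\star=\Omega\Big(\min\Big\{T/k^2,\ n^{1/3}T^{2/3},\ \sqrt{\binom nkT}\Big\}\Big)$.
\end{lemma}
\begin{proof}
Use \eqref{eq:f} with $K=k$. Let $\Delta T$ be a sufficiently small absolute constant times the stated minimum, so that $\Delta\le\kappa/2$. Draw a uniformly random chain $C_0\subset\dots\subset C_k$, and let $h$ be the indicator of $\{C_1,\dots,C_k\}$. This function is admissible. Any chain either ends at $C_k$ or has loss $1$ when it first leaves the hidden chain, so $G_k(h)\ge1$. By Lemma~\ref{lem:split} and \eqref{eq:psi}, playing $S$ has regret at least $\psi(S)$, and at least $\Delta$ unless $S=C_k$.

Fix the seed of the algorithm. Let $\Pb_0$ be the law with $h$ left out of the rewards. Call step $t$ affordable if $\sum_{t'\le t}\psi(S_{t'})\le\Delta T/4$. Under $\Pb_0$, a played set $S$ of size $s\ge1$ lies on the hidden chain with probability $1/\binom ns$. For $1\le s<k$ we have $1/\binom ns\le1024\,\psi(S)/n$:
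\begin{itemize}
\item if $s\le k/2$, then $\psi(S)\ge1/128$ and $\binom ns\ge n$;
\item if $s>k/2$, then $\psi(S)\ge1/(128s^2)$ and $\binom ns\ge n2^{s-1}/s\ge ns^2/8$.
\end{itemize}
By Lemma~\ref{lem:std}(d), the divergence between $\Pb_0$ and the true law, restricted to the hidden chain and the affordable steps, is at most
\[
6\Delta^2\left(\frac{256\,\Delta T}{n}+\frac{T}{\binom nk}\right)\le\frac1{18}.
\]
Since $\binom nk\ge2$, Markov's inequality shows that with $\Pb_0$-probability at least $1/3$, at most $3T/4$ affordable steps play $C_k$. By Lemma~\ref{lem:std}(c), this event has true probability at least $1/6$. On it the regret is at least $\Delta T/4$, whether or not all steps are affordable. The regret is never negative, so its expectation is at least $\Delta T/24$.
\end{proof}

\end{document}
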